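# THE LANDMARK THRESHOLD: HOW FAR A POLICY MUST SEE TO BEAT RANDOM EDGE SWAPS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A rewiring policy is offered $K$ random degree-preserving swaps per step and must apply one. Recent work exhibits a single decision, on a specially built regular graph, that no bounded-radius scorer can resolve. Over a long episode, however, the policy shapes the graph it will later inspect. We ask how far it must see to build large-scale structure. For $d$-regular graphs on $n$ vertices, with $d,K\ge3$ fixed, the answer is $\rho^\star=\frac1K\log_{d-1}n$, up to an additive constant. We prove three results. (1) The largest clustering coefficient that any policy can sustain has order $n^{-1/K}$. (2) If $\rho^\star-\rho\to\infty$, every radius-$\rho$ policy produces, after a burn-in, a random regular graph up to $o(n)$ edges. This holds even with unlimited memory and knowledge of the current graph. (3) At radius $\rho^\star+O(1)$, a fixed schedule of memoryless scorers builds a bottleneck around a linear-size set, and for large $K$ it drives modularity arbitrarily close to 1. It plants short cycles and uses them as landmarks.

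## 1 INTRODUCTION

*The Amortization Ceiling* (Anonymous, 2026; henceforth AC) compares ways of steering a graph toward target metrics by edge swaps. In its experiments, search that measures each candidate succeeds, while policies that only predict a candidate's effect do about as well as random choice. Its main theorem constructs a regular graph and two swaps with identical bounded-radius views but different effects on conductance.

**The problem.** That theorem concerns one decision in a state chosen by an adversary. A policy can influence its own future states. In particular, it can spend moves making the graph easier to read, so that swaps which now look alike will later look different. We ask at what viewing radius this becomes possible.

**Where the threshold comes from.** A rough balance suggests the answer. A candidate closes a triangle with probability of order $1/n$. If triangles occupy a fraction $y$ of the edges, a policy is forced to break one only when all $K$ candidates touch one, which has probability of order $y^K$. The sustainable density is therefore $y\asymp n^{-1/K}$. A typical candidate sees a triangle once its view contains about $1/y$ vertices, that is, once

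$$(\text{vertices in a view})^{K}\asymp n. \tag{1}$$

Proving (1) requires excluding every other way of marking the graph. It also requires turning triangles, which cover a vanishing fraction of the vertices, into a change in a positive fraction of the edges.

**Contributions.**

1. **A limit on all policies** (Finding 1). We bound the supply of short cycles at every relevant length, using the dimension of their span as a potential.
2. **A ceiling for whole episodes** (Finding 2). We extend the obstruction in AC to every starting graph, to policies with memory, and to logarithmic radius.
3. **A matching construction** (Findings 3–4). Scorers from AC's own class break the ceiling within a constant of that radius.

## 2 RELATED WORK

**Limits of local decisions.** Locality obstructions are well developed for message passing (Loukas, 2020; Garg et al., 2020) and for optimization on random regular graphs (Gamarnik & Sudan, 2017). There the input graph is fixed, as it is in AC's theorem, which is the closest earlier result. Here the algorithm repeatedly rewrites its input.

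**Processes with choice.** In Achlioptas processes, a player adds one of several random edges. Their small-subgraph thresholds were studied by Krivelevich et al. (2009) and Mütze et al. (2011). Our process is a choice random walk, in the sense of Georgakopoulos et al. (2022), on the space of regular graphs. Edges can be lost, so the issue is what can be maintained. Cooper et al. (2019) obtain linearly many triangles by proposing triangle-making switches directly. Finding 1 shows that a bounded pool of uniform proposals cannot sustain this.

**Landmarks and communities.** Distance profiles distinguish the vertices of a random regular graph at radius $(\frac12+o(1))\log_{d-1}n$ (Bollobás, 1982). Our scorers work at a smaller radius because they manufacture the asymmetry they use. Distances to anchors are a known positional encoding (You et al., 2019), but there the anchors are supplied externally. Our sorting move was used by Bagrow (2008) to strengthen a given partition.

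**Proof tools.** Lemma 2 uses the exponential drift method of Hajek (1982). Lemma 4 adapts Broder's marking argument (see Diaconis, 1988), started from a pre-shuffled set as in Jain & Sawhney (2024). Berestycki & Şengül (2019) prove related contraction estimates in transposition distance.

## 3 PROBLEM SETUP

**Process.** Fix $d,K\ge3$ and let $n\to\infty$ with $dn$ even. "With high probability" (w.h.p.) means with probability tending to 1. Put

$$\beta=d-1,\qquad N=dn=2m,\qquad \delta=n^{-1/K},\qquad \rho^\star=\tfrac1K\log_\beta n .$$

A *swap* is a pair of oriented edges $s=((a,b),(a',b'))$. It replaces $ab,a'b'$ by $aa',bb'$, giving $G\circ s$. It is *valid* if its four endpoints are distinct and $aa',bb'$ are non-edges. Start from any simple $d$-regular graph $G_0$. At each step, $K$ independent uniform valid swaps are drawn as *candidates*, and the policy must apply one.

**Policies.** Following AC, the *radius-$\rho$ view* of $s$ is the isomorphism class of the subgraph induced on the vertices within distance $\rho$ of its endpoints, with the four roles marked.

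- An *unrestricted policy* sees the candidates themselves.
- A *radius-$\rho$ policy* knows the whole past, including the current graph, but sees the present candidates only through their $K$ views. It may randomize.
- A *radius-$\rho$ scorer*, as in AC, maximizes a function of the view and breaks ties uniformly.
- A *schedule* runs a bounded number of scorers, each for a predetermined number of steps.

Our lower bound covers all radius-$\rho$ policies. Our construction needs only schedules.

**Metrics.** Let $\operatorname{edit}(G,G')$ count the edges of $G$ missing from $G'$, with multiplicity. A function $\Phi$ on $d$-regular multigraphs is *macroscopic* if $|\Phi(G)-\Phi(G')|=O(\operatorname{edit}(G,G')/n)$. Two examples are maximum modularity and conductance at a fixed scale $\alpha\in(0,\frac12)$:

$$Q(G)=\max_{\text{partitions }\mathcal P}\ \sum_{S\in\mathcal P}\Big(\frac{e(S)}m-\frac{|S|^2}{n^2}\Big),\qquad \varphi_\alpha(G)=\min_{\alpha n\le|S|\le n/2}\frac{\operatorname{cut}(S)}{d|S|}.$$

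**Reference.** Let $\Gamma$ be the configuration model, obtained by uniformly matching $d$ half-edges per vertex. A policy is *at the random floor* if, from every start and for every macroscopic $\Phi$,

$$\max_{n^2\le t\le \exp(n^{1/3})}\big|\Phi(G_t)-\mathbb E\,\Phi(\Gamma)\big|\to0\quad\text{in probability.} \tag{2}$$

The maximum credits a policy with the best state it visits, as AC's first-hitting evaluation does.

## 4 WHERE NO LOCAL POLICY BEATS RANDOM

**Finding 1 (Short cycles are scarce under every policy).** *The largest sustainable clustering coefficient is $\Theta(n^{-1/K})$.* (i) Even an unrestricted policy has clustering $O(n^{-1/K})$ throughout the time range in (2), w.h.p. (ii) A radius-3 schedule attains this order (Corollary 2). (iii) Longer cycles obey a corresponding bound (Lemma 2). They can be more numerous, but are visible from too few places to help (Lemma 3).

**Finding 2 (The ceiling holds for whole episodes).** *If $\rho^\star-\rho\to\infty$, every radius-$\rho$ policy is at the random floor.* (i) At each time $t\ge n^2$, the graph can be coupled to $\Gamma$ with $o(n)$ differing edges (Theorem 2). (ii) From a uniformly random start, no burn-in is needed (Corollary 1). (iii) Search has real room to improve: for small $\alpha$, true-metric greedy makes $\varphi_\alpha$ small in $O(n)$ steps (Proposition 1). Local policies recover a vanishing fraction of that gain.

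## 5 WHERE THE CEILING BREAKS

**Finding 3 (The radius is sharp for every $K\ge3$).** *For any constants $A$ and $\varepsilon>0$, a schedule of radius at most $\rho^\star-A$ creates a linear-size set of conductance at most $\varepsilon$* (Theorem 3(a)). (i) It plants $\Theta(n^{1-1/K})$ triangles. (ii) It scatters them by random swaps that leave them intact. (iii) It seals off the vertices near a triangle, using swaps that preserve which vertices those are. The set's density depends on $A$ and $\varepsilon$.

**Finding 4 (For large pools, almost the whole gap is recovered).** *For $K\ge K_0(d,\varepsilon)$, a schedule of radius $\rho^\star+O(1)$ reaches modularity $1-\varepsilon$* (Theorem 3(b)). It plants cycles of several lengths and groups vertices by the length of their nearest one. For comparison, the modularity of a random cubic graph lies w.h.p. between $0.666$ and $0.804$ (McDiarmid & Skerman, 2018).

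**Theorem 1 (Landmark threshold; proofs in Appendices B–D).** *Fix $d,K\ge3$ and a sequence $\rho=\rho(n)$. Every radius-$\rho$ policy is at the random floor if and only if*

$$\tfrac1K\log_{d-1}n-\rho\to\infty .$$

## 6 DISCUSSION

**What does a larger pool buy?** It buys protection for marks already made. The chance of creating a landmark grows only linearly in $K$, while the chance of being forced to destroy one falls exponentially. As a result, doubling the pool halves the necessary radius, up to a constant. With eight candidates, views of $O(n^{1/8})$ vertices suffice.

**What does this say about binding locality?** AC proposes that amortization helps to the extent that the relevant increment can be computed locally. Our results show that this depends on the states a policy can maintain. At radius $\rho^\star+O(1)$, almost all swaps of a random regular graph have the same view. A collision test on that graph would find essentially no signal, although a schedule of that radius can go on to create it.

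## 7 LIMITATIONS

(1) The results concern regular graphs, uniform candidates, compulsory moves and fixed $K\ge3$. AC's experiments use irregular graphs and partly spectral proposals, and we make no numerical prediction for them. (2) Views carry no vertex identifiers or positional features. (3) The spectral gap and mean path length can change greatly under a few edits, so (2) does not cover them. (4) The schedules read few vertices per decision but use $\Theta(n^2)$ steps, including burn-in. We claim no saving in total time over search. (5) Their scorers detect cycles, which featureless message passing on regular graphs cannot do.

## A NOTATION AND STANDARD FACTS

Throughout, $n$ is large. The constants $c_0,c_1,c_2$ depend only on $d$. Implied constants may depend on all fixed parameters. A ball of radius $h$ about a vertex has at most $3\beta^h$ vertices.

**Swaps as transpositions.** Represent $G$ by a perfect matching $M$ of its set $\Omega$ of $N$ half-edges. Permutations of $\Omega$ act on matchings. The swap $((a,b),(a',b'))$ applies the transposition $(x\,y)$, where $x$ is the half of $ab$ at $b$ and $y$ is the half of $a'b'$ at $a'$. This identifies swaps with $\Omega^2$. We read $(x\,x)$ as the identity.

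Only $O(N\beta^h)$ swaps have their two edges within distance $h$. Invalid swaps have them within distance 1. Thus a candidate is within total variation $O(1/n)$ of a uniform element of $\Omega^2$, and takes each value with probability at most $(1+O(1/n))N^{-2}$.

The transposition distance on permutations is invariant under left and right multiplication. Changing $k$ factors of a product of transpositions therefore moves the product by at most $2k$. Permutations at distance $k$ send $M$ to graphs at edit distance at most $2k$.

**The configuration model.** We use three published facts.

- $\Gamma$ is simple with probability bounded away from zero, and is then uniform (Wormald, 1999).
- If a function $X$ of the matching changes by at most $c$ under a swap, then $\Pr(|X-\mathbb EX|\ge u)\le2\exp(-u^2/(Nc^2))$ (Wormald, 1999, Theorem 2.19).
- A uniform $d$-regular graph has normalized spectral gap at least $\gamma_d-o(1)$ w.h.p., where $\gamma_d=1-2\sqrt{d-1}/d>0$ (Friedman, 2008).

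Conductance is at least half the gap, so these facts give

$$\mathbb E\,\varphi_\alpha(\Gamma)\ge\gamma_d/2-o(1). \tag{3}$$

We also apply Chernoff bounds to adapted indicators, by comparison with binomial variables.

## B SHORT CYCLES UNDER ANY POLICY

One swap can merge many pairs of cycles, which makes cycle counts hard to control. We use instead

$$D_\ell(G)=\dim_{\mathbb F_2}\operatorname{span}\{\text{edge sets of cycles of length at most }\ell\}.$$

At least $D_\ell$ edges lie on such cycles. A basis of such cycles covers all these edges, so at most $\ell D_\ell$ edges, and at most $\ell D_\ell$ vertices, lie on them.

**Lemma 1 (One swap).** *Let $3\le\ell\le2.1\rho^\star$. For each $G$ there are functions $X(s)\in\{0,1\}$ and $Y(s)\ge0$ of a valid swap with*

$$D_\ell(G\circ s)\le D_\ell(G)-X(s)+Y(s).$$

*For a constant $c_0\ge d$ and a uniform valid $s$, they satisfy*

$$Y\le c_0\beta^{\ell/2},\qquad \mathbb EY\le c_0\beta^\ell/n,\qquad \mathbb EX\ge D_\ell(G)/N .$$

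*Proof.* All cycles in this proof have length at most $\ell$. Let $\mathcal C$ be their span in $G$. Put $X=1$ if some cycle of $G$ contains exactly one removed edge, and $X=0$ otherwise. Let $Y$ be the dimension of the span of the cycles of $G\circ s$ containing exactly one new edge.

Identify the two edge spaces by $aa'\mapsto ab$ and $bb'\mapsto a'b'$. A cycle with no new edge maps to itself. A cycle with both new edges consists of those edges and two disjoint paths from $\{a,a'\}$ to $\{b,b'\}$. If the paths join $a$ to $b$ and $a'$ to $b'$, its image is a sum of two shorter cycles. Otherwise its image is one cycle of the same length.

Hence the cycles with zero or two new edges map into $\{z\in\mathcal C:z_{ab}=z_{a'b'}\}$. This space has dimension $D_\ell(G)-X$, which proves the first inequality.

The cycles defining $Y$ lie within distance $\ell/2$ of the endpoints. Counting edges there bounds $Y$. Also, $Y$ is at most the number of paths of length below $\ell$ in $G$ from $a$ to $a'$ or from $b$ to $b'$. For a uniform element of $\Omega^2$, each of these pairs consists of independent uniform vertices. This bounds $\mathbb EY$.

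Finally, at least $2D_\ell$ oriented edges lie on cycles. Fix one cycle for each. All but $2\ell+O(1)$ choices of the second oriented edge avoid that cycle and give a valid swap. Thus $\mathbb EX\ge2D_\ell(N-2\ell-O(1))/N^2\ge D_\ell/N$. □

Call $G$ *thin* if

$$D_\ell(G)\le c_1n\delta\beta^{\ell/K}\qquad\text{for all }3\le\ell\le2.1\rho^\star,$$

where $c_1=2d\sup_{k\ge1}(6c_0k)^{1/k}$.

**Lemma 2 (Every policy keeps the graph thin).** *For any unrestricted policy, any $G_0$ and any $t\ge n^2/2$, the graph $G_t$ is thin with probability at least $1-\exp(-n^{0.54})$.*

*Proof.* Fix $\ell$, write $D(t)=D_\ell(G_t)$, and set

$$\lambda=c_0K\beta^\ell/n,\qquad \theta=(c_0K\beta^{\ell/2})^{-1},\qquad D^*=N(6\lambda)^{1/K}.$$

Whichever candidate is chosen, the increment of $D$ is at most $\bar Y-\bar X$, where $\bar Y=\sum_kY(s_k)$ and $\bar X=\prod_kX(s_k)$. Since $\theta\le1$ and $\theta\bar Y\le1$, we have $e^{\theta(\bar Y-\bar X)}\le1+2\theta\bar Y-\theta\bar X/2$. The candidates are independent, so

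$$\mathbb E\big[e^{\theta(D(t+1)-D(t))}\mid\text{past}\big]\le1+2\theta\lambda-\tfrac\theta2\big(D(t)/N\big)^K .$$

This is at most $1-\theta\lambda$ when $D(t)\ge D^*$. Otherwise $\theta D(t+1)\le\theta D^*+1$. Therefore $u_t=\mathbb Ee^{\theta D(t)}$ satisfies

$$u_{t+1}\le(1-\theta\lambda)u_t+e^{\theta D^*+1}.$$

We have $1/n\le\theta\lambda<1$, and $D(0)\le m\le\lambda t$ for $t\ge n^2/2$. Iterating gives $u_t\le4ne^{\theta D^*}$, and so $\Pr(D(t)>2D^*)\le4ne^{-\theta D^*}$.

Now $2D^*\le c_1n\delta\beta^{\ell/K}$. For $\ell\le2.1\rho^\star$ and $K\ge3$,

$$\theta D^*=\Omega\big(n^{1-2.05/K+2.1/K^2}\big)=\Omega(n^{0.55}).$$

A union bound over $\ell$ finishes the proof. □

Call a swap *generic* at radius $\rho$ if its edges are more than $2\rho+1$ apart and the $\rho$-ball about each induces a tree. The generic swaps are exactly those with one particular view.

**Lemma 3 (Thin graphs have few informative views).** *If $G$ is thin and $\rho\le\rho^\star$, a candidate is non-generic with probability at most $c_2\delta\beta^\rho$. The same bound holds for the fraction of edges whose $\rho$-ball is not a tree.*

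*Proof.* Suppose the ball about $ab$ is not a tree. Take a breadth-first tree rooted at the edge $ab$, and the fundamental cycle of a non-tree edge. If this cycle has length $\ell$ and least depth $h$, then $\ell\le2(\rho-h)+2$. So $ab$ lies within distance $\rho+1-\ell/2$ of a vertex on an $\ell$-cycle, for some $\ell\le2\rho+2$.

Up to a factor depending only on $d$, the fraction of such edges is at most

$$\sum_{\ell=3}^{2\rho+2}\frac{\ell D_\ell}{n}\,\beta^{\rho-\ell/2}\le c_1\delta\beta^\rho\sum_{\ell\ge3}\ell\,\beta^{-\ell/6}.$$

Here we used $1/2-1/K\ge1/6$, and the series converges. The two edges are within distance $2\rho+1$ with probability $O(\beta^{2\rho}/n)=o(\delta\beta^\rho)$. □

## C BELOW THE THRESHOLD

**Lemma 4 (Approximate shuffling in linear time).** *Fix $\eta\in(0,\frac12)$ and let $W=\lceil4N/\eta\rceil$. Let $\tau_1,\dots,\tau_W$ be given by independent uniform pairs in $\Omega^2$. Their product can be coupled with a uniform permutation at transposition distance at most $2\eta N$, except with probability $e^{-\Omega(n)}$.*

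*Proof.* Fix a set $Z_0$ of $\lceil\eta N\rceil$ points and an independent uniform $\omega\in\operatorname{Sym}(Z_0)$. Put $\pi_t=\tau_t\cdots\tau_1\omega$. When the next pair is $(x,y)$, update $Z$ as follows. If $y\notin Z$ and $x\in Z\cup\{y\}$, add $y$ to $Z$. Otherwise replace $Z$ by its image under $(x\,y)$.

We claim that, given $Z_t$, the law of $\pi_t$ is invariant under left multiplication by $\operatorname{Sym}(Z_t)$. For the induction step, let $g$ be uniform in $\operatorname{Sym}(Z)$. In the first case, given $y$, the point $x$ is uniform in $Z\cup\{y\}$, so $(x\,y)g$ is uniform in $\operatorname{Sym}(Z\cup\{y\})$. In the second case, $(x\,y)g=g'(x\,y)$ with $g'$ a uniform permutation of the image of $Z$. The claim follows.

While $|Z|\le(1-\eta)N$, the set grows with probability at least $\eta(1-\eta)\ge\eta/2$. So $|Z_W|\ge(1-\eta)N$ except with probability $e^{-\Omega(n)}$. Add the remaining points by extra steps of the first kind, using fresh randomness. The result is exactly uniform. The extra steps and $\omega$ each account for at most $\eta N$ transpositions. □

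**Theorem 2 (Local policies produce random graphs).** *For every $\varepsilon>0$ there is $A=A(d,K,\varepsilon)$ with the following property. For $\rho\le\rho^\star-A$, any radius-$\rho$ policy, any $G_0$ and any $t\ge n^2$, there is a coupling with*

$$\Pr\big(\operatorname{edit}(G_t,\Gamma)>\varepsilon n\big)\le e^{-\sqrt n}.$$

*Proof.* Assume $\varepsilon<1$, put $\eta=\varepsilon/(8d)$, and consider the last $W$ steps before $t$. By Lemma 2, all graphs in this window are thin, except with probability $W\exp(-n^{0.54})$.

Condition on the past at a step whose graph is thin. Given that all $K$ candidates are generic, they are independent and uniform among generic swaps. Their views are then fixed, so the selected index is independent of them, and the applied swap is uniform among generic swaps.

By Lemma 3, the applied swap is therefore within total variation

$$(K+1)c_2\beta^{-A}+O(1/n)$$

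of a uniform element of $\Omega^2$. Choose $A$ to make this at most $\eta^2/9$.

Couple each applied swap maximally with a uniform pair, conditionally on the past. The uniform pairs are independent of one another and of the matching $M$ at time $t-W$. Except with probability $e^{-\Omega(n)}$, at most $\eta N$ disagreements occur at thin graphs.

Apply Lemma 4 to the uniform pairs. It gives a uniform permutation $\pi$, independent of $M$. Outside the exceptional events, $\pi$ is within distance $4\eta N$ of the product of the applied swaps. Then $\pi M$ has the law of $\Gamma$ and differs from $G_t$ in at most $8\eta N=\varepsilon n$ edges. □

**Corollary 1 (The random floor).** *If $\rho^\star-\rho\to\infty$, every radius-$\rho$ policy satisfies (2). If $G_0$ is uniform, the maximum in (2) may start at $t=0$.*

*Proof.* Combine Theorem 2 with concentration of $\Phi(\Gamma)$, and take a union bound over $t$.

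For the second statement, uniform random swapping is reversible, with stationary weights proportional to the number of valid swaps. That law is within total variation $O(1/n)$ of uniform. Start from it, and precede the policy by $n^2$ random steps. □

**Proposition 1 (Search leaves the floor).** *Fix $\varepsilon>0$ and then a sufficiently small $\alpha>0$. Let $\Psi(G)$ be the least cut of a set of $\lceil\alpha n\rceil$ vertices. From any start, greedy minimization of $\Psi$ reaches $\Psi\le\varepsilon\alpha n$ within $O(n)$ steps, w.h.p.*

*Proof.* Suppose $\Psi>\varepsilon\alpha n$, and let $S$ attain it. A candidate has $a,a'\in S$ and $b,b'\notin S$ with probability at least $(\varepsilon\alpha/d)^2-o(1)$. Such a candidate lowers the cut by 2. Greedy can increase $\Psi$ only if every candidate has an endpoint in $S$, which has probability at most $(5\alpha)^3$.

The increments lie in $[-2,2]$ and have conditional mean at most $-2(\varepsilon\alpha/d)^2+250\alpha^3+o(1)$. For small $\alpha$ this is below a negative constant, and Azuma's inequality applies. □

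## D AT THE THRESHOLD

Fix an integer $q\ge3$. A cycle is *short* if its length is at most $q$, and a *landmark* is a vertex on a short cycle. A swap is *neutral* if it leaves the set of short cycles unchanged. It is *$\ell$-planting* if its only effect on that set is to add one $\ell$-cycle, vertex-disjoint from all the others. Both properties are determined by the radius-$q$ view.

By the case analysis in Lemma 1, a non-neutral swap either removes an edge of a short cycle or has its two edges within distance $q$. So with at most $yn$ landmarks,

$$\Pr(\text{a candidate is non-neutral})\le2y+O(1/n). \tag{4}$$

Any swap creates or destroys $O(1)$ short cycles.

**Construction (the schedule).** Put $\sigma=\kappa\delta$, where the constant $\kappa=\kappa(d,q,K)>0$ is chosen in Lemma 5.

0. *Forget.* Make $n^2$ random steps.
1. *Plant.* For each $\ell=3,\dots,q$ in turn, make $T_\ell=\lceil\sigma nN/(2K\ell(q-2)\beta^\ell)\rceil$ steps. Score $\ell$-planting swaps 2, neutral swaps 1, and all others 0.
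2. *Scatter.* Make $N$ steps, scoring neutral swaps 1 and all others 0.
3. *Sort.* Make $O(n)$ steps with the scorer of Appendix D.3.

The total is at most $2n^2$ steps. By Lemma 2, w.h.p. every graph after Phase 0 is thin.

### D.1 PLANTING

**Lemma 5 (Landmark supply).** *For small enough $\kappa$, the following hold w.h.p. after Phase 1. For each $\ell\le q$, at most $\frac32\sigma n/(q-2)$ vertices lie on $\ell$-cycles. At least $\sigma n/2$ vertices lie on exactly one short cycle.*

*Proof.* In Phase 0, Lemma 1 gives $\mathbb ED_q(G_{t+1})\le(1-1/N)\mathbb ED_q(G_t)+O(1/n)$. Hence $\mathbb ED_q=O(1)$ at time $n^2$, and w.h.p. there are at most $\log n$ landmarks.

Stop Phase 1 if the graph ceases to be thin or has more than $2\sigma n$ landmarks. Before then, Lemma 3 shows that all but $o(N)$ oriented edges $(a,b)$ have a tree as their $3q$-ball. For each such edge, exactly $2\beta^\ell$ second edges give an $\ell$-planting swap. They are those for which $b,a,\dots,a',b'$ or $a,b,\dots,b',a'$ is a path with $\ell+1$ edges. Every other first edge has $O(1)$ planting partners.

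Thus a step plants with probability $(2+o(1))K\beta^\ell/N$. By (4), it applies a swap of score 0 with probability at most $(5\sigma)^K=(5\kappa)^K/n$.

Chernoff bounds now show that, w.h.p., the stopped process plants at most $(1+o(1))\sigma n/(\ell(q-2))$ cycles of each length $\ell$. They also show that it makes $O(\kappa^K\sigma n)$ steps of score 0, with implied constant independent of $\kappa$. Each such step changes the short cycles through $O(1)$ vertices.

For small $\kappa$ the landmark limit is therefore never reached, so w.h.p. the process is not stopped. The matching Chernoff lower bound on plantings then applies. Planted cycles are disjoint from all other short cycles, except where a step of score 0 interferes. Both claims follow for small $\kappa$. □

**Corollary 2 (Clustering).** *Under any unrestricted policy, the mean local clustering coefficient is w.h.p. $O(\delta)$ throughout the range in (2). A radius-3 schedule reaches $\Omega(\delta)$ in that range, w.h.p.*

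*Proof.* Clustering is at most $3D_3/n$, so Lemma 2 gives the upper bound. Lemma 5 with $q=3$ gives the lower bound. □

### D.2 SCATTERING

Landmarks are useful only if their neighborhoods do not overlap too much. It matters that the constant 25 below is independent of $q$ and $K$.

**Lemma 6 (Landmark coverage).** *Let $j=j(n)$ satisfy $\sigma\beta^j\le1$ and $\sigma\beta^j=\Omega(1)$. W.h.p., Phase 2 makes at most $\log n$ non-neutral steps, and ends with at least $\sigma\beta^{j-1}n/25$ vertices within distance $j$ of a landmark.*

*Proof.* Condition on a matching $M$ at the start of the phase that satisfies Lemma 5. Let $\Omega'$ be the set of half-edges not on short cycles, so $|\Omega'|=(1-o(1))N$. A vertex on exactly one short cycle has a half-edge in $\Omega'$, since $d\ge3$. Choose a set $P\subseteq\Omega'$ of $\lceil\sigma n/2\rceil$ half-edges at distinct landmarks. Let $\operatorname{cov}(G)$ count the vertices within distance $j$ of these chosen vertices. One edge edit changes it by $O(\beta^j)=O(n^{1/3})$.

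*Step 1: reduce to independent transpositions.* Until $\log n$ non-neutral steps have occurred, (4) shows that each step is non-neutral with probability $O(\delta^K)=O(1/n)$. This proves the first claim.

During that time, the set of neutral swaps differs from $\Omega'\times\Omega'$ in $O(n\log n)$ elements. Each step can thus be coupled to a uniform pair $(x_t,y_t)\in\Omega'\times\Omega'$ with error probability $O(\log n/n)$. W.h.p., the final graph is within $O(\log^2n)$ edits of

$$G^\sharp=(x_N\,y_N)\cdots(x_1\,y_1)M,$$

and all but $O(\log n)$ chosen vertices are still landmarks.

Changing one pair changes $\operatorname{cov}(G^\sharp)$ by $O(n^{1/3})$. By the Efron–Stein inequality, its variance is $O(n^{5/3})=o(n^2)$. Since $3/(8e^2)>1/25$, it suffices to prove

$$\mathbb E\operatorname{cov}(G^\sharp)\ge\Big(\frac3{8e^2}-o(1)\Big)\sigma\beta^{j-1}n. \tag{5}$$

*Step 2: move the attachments to the end.* Call $t$ *special* if $x_t\in P$, and *ordinary* otherwise. Let $\mathcal F$ reveal every $x_t$, and $y_t$ for ordinary $t$. Let $H$ be the result of applying only the ordinary transpositions to $M$.

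For special $t$, let $x_t',y_t'$ be the images of $x_t,y_t$ under the product of the later ordinary transpositions. By conjugation, $G^\sharp$ is obtained from $H$ by applying the transpositions $(x_t'\,y_t')$ in order. Given $\mathcal F$, the graph $H$ and the $x_t'$ are fixed, and the $y_t'$ are independent and uniform in $\Omega'$.

Call a special $t$ *good* if $x_t$ occurs nowhere else among the revealed coordinates. Then $x_t'=x_t$, and this point differs from every other $x_u'$. Let $\nu\le|P|$ be the number of good indices. A given point of $P$ occurs exactly once among all $2N$ coordinates, and as a first coordinate, with probability $e^{-2}+o(1)$. So $\mathbb E\nu\ge(e^{-2}-o(1))|P|$.

Let $\mathcal E\in\mathcal F$ be the event that both of the following hold:

- There are at most $2|P|$ special indices.
- Deleting at most $n^{1-1/(4K)}$ edges makes $H$ simple with girth above $2j$.

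The first holds w.h.p. by a Chernoff bound. For the second, $H$ is w.h.p. within $O(n\delta)$ edits of the actual final graph, which is thin. Since $j=\rho^\star+O(1)$, that graph has $O(n^{1-1/K+2/K^2}\log n)$ edges on cycles of length at most $2j$. Also $1/K-2/K^2\ge1/(3K)$. Hence $\mathcal E$ holds w.h.p., and

$$\mathbb E[\nu\mathbf 1_{\mathcal E}]\ge(e^{-2}-o(1))\sigma n/2. \tag{6}$$

*Step 3: count covered vertices.* Fix an outcome of $\mathcal F$ in $\mathcal E$. Form $H^\circ$ by making those deletions, and also deleting each edge that contains some $x_u'$ or a half-edge outside $\Omega'$. For good $t$, let $R_t$ be the set of endpoints of non-backtracking walks of length $j$ in $H^\circ$ that start along $y_t'$. By the girth bound, these walks are paths with distinct endpoints.

There are $N\beta^{j-1}$ non-backtracking walks of length $j$ in $H$, and each edge lies on at most $2j\beta^{j-1}$ of them. Only $o(n/j)$ edges were deleted, so $\mathbb E|R_t|=(1-o(1))\beta^{j-1}$. Exactly $d\beta^{j-1}$ of the walks in $H$ end at a given vertex $v$, so $\Pr(v\in R_t)\le2\beta^{j-1}/n$. Independence and Bonferroni's inequality give

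$$\mathbb E\Big|\bigcup_{t\text{ good}}R_t\Big|\ge\nu\beta^{j-1}\Big(1-o(1)-\frac{\nu\beta^{j-1}}n\Big)\ge\big(\tfrac34-o(1)\big)\nu\beta^{j-1}.$$

Take one of the paths defining $R_t$. Suppose no $y_u'$ with $u\ne t$ equals $x_t$ or a half-edge of this path. Then the special transpositions send $y_t'$ to $x_t$ and fix the path's other half-edges. Its endpoint is therefore covered in $G^\sharp$. Given $y_t'$, the supposition fails with probability $O(j\delta)=o(1)$.

It follows that $\mathbb E[\operatorname{cov}(G^\sharp)\mid\mathcal F]\ge(\frac34-o(1))\nu\beta^{j-1}$ on $\mathcal E$. Together with (6), this proves (5). □

### D.3 SORTING

Fix an integer cutoff $i=\rho^\star+O(1)$ and put $w=25\sigma\beta^i$. Give each vertex a *label*, consisting of a level and a color.

- Its *level* is its distance to the nearest landmark, capped at $i+1$.
- A landmark's *color* is the length of the shortest cycle through it.
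- Any other vertex of level at most $i$ takes the least color among its nearest landmarks.
- Vertices of level $i+1$ have color 0.

Let $B$ count the bichromatic edges. A swap is *sorting* if it is neutral, $a$ and $a'$ have equal labels, $b$ and $b'$ have equal labels, and $a$ and $b$ have different colors.

The Phase 3 scorer gives sorting swaps the score $i+2$. Every other swap scores the least level of its four endpoints. This is a scorer of radius $i+q$.

A non-neutral step requires either a candidate whose edges are within distance $q$, or $K$ candidates of score 0. While there are $O(n\delta)$ landmarks, this has probability $O(1/n)$. So by Lemmas 5 and 6, w.h.p. at most $2\sigma n/(q-2)$ vertices lie on cycles of each short length throughout Phase 3. We stop the analysis if this fails. Until then,

$$\#\{\text{level}\le h\}\le6\sigma\beta^hn\quad(h\le i),\qquad \#\{\text{color }\ell\}\le\frac{6\sigma\beta^in}{q-2}\quad(\ell\ne0). \tag{7}$$

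**Lemma 7 (Progress and damage).** *Condition on the past at a step of Phase 3.*

*(i) A sorting swap preserves every label and lowers $B$ by 2.*

*(ii) If some $B'$ bichromatic edges use at most $J$ pairs of labels, a candidate is sorting with probability at least $B'^2/(JN^2)-o(1)$.*

*(iii) There is a set $U$, empty at sorting steps, such that the step changes no label outside $U$ and raises $B$ by at most $d|U|$. Always $|U|=O(n^{1/3})$. If $f$ is the probability that no candidate is sorting, then*

$$\mathbb E|U|\le12\sum_{k\ge0}\beta^k\min\{f,(w\beta^{-k})^K\}+o(1).$$

*Proof.* (i) Landmarks and their colors are unchanged. Order labels lexicographically. Each vertex of level $h\in[1,i]$ has a neighbor of level $h-1$ and the same color. That edge survives, so no label increases.

Conversely, the old labels satisfy $\operatorname{label}(v)\le(\operatorname{level}(u)+1,\operatorname{color}(u))$ on every old edge $uv$ with $\operatorname{level}(u)<i$. They also satisfy this on the new edges, which join equal labels. By induction along paths from landmarks, no label decreases. Two bichromatic edges have been replaced by monochromatic ones.

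(ii) Orient each of these edges from its smaller label. By Cauchy–Schwarz, at least $B'^2/J$ ordered pairs have matching labels. By (4), only $o(N^2)$ pairs are invalid or non-neutral.

(iii) Distances to the set of four endpoints are the same before and after a swap. Consider a neutral, non-sorting swap of score $h$. A path from a landmark that exists in only one of the two graphs must visit an endpoint, and takes at least $h$ steps to do so.

If $h=i+1$, no label changes and both new edges are monochromatic, so take $U=\varnothing$. If $h=i-k$ with $k\ge0$, take the vertices within distance $k$ of the endpoints. Then $|U|\le12\beta^k$. For a non-neutral swap, take the vertices within distance $i+q$. In each case, every changed label lies in $U$ and every new or newly bichromatic edge that counts toward $B$ meets $U$.

Score $i-k$ is chosen only if no candidate is sorting and all $K$ candidates have an endpoint of level at most $i-k$. By (7), this has probability at most $\min\{f,(w\beta^{-k})^K\}$. Non-neutral steps contribute $O(\beta^i/n)=o(1)$. □

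Over $O(n)$ steps, the martingale parts of $B$ and of $\sum|U|$ have variance $O(n^{5/3})$. By Doob's inequality they are w.h.p. $o(n)$ throughout. It therefore suffices to bound conditional means.

### D.4 THE MAIN CONSTRUCTION

**Theorem 3 (Local schedules build macroscopic structure).** *Fix $d\ge3$ and $\varepsilon\in(0,1)$.*

*(a) For every $K\ge3$ and every constant $A$, there are $\alpha>0$ and a schedule of radius at most $\rho^\star-A$ that reaches $\varphi_\alpha\le\varepsilon$.*

*(b) For every $K\ge K_0(d,\varepsilon)$, there is a schedule of radius $\rho^\star+O(1)$ that reaches $Q\ge1-\varepsilon$.*

*In both cases this happens w.h.p., from any start, at some time in $[n^2,2n^2]$.*

*Proof of (a).* Take $q=3$, $c=1/(625\beta)$ and $\xi=\varepsilon c/(2d)$. For a small constant $w_0\le\frac12$, choose $i$ so that $w_0/\beta<w\le w_0$. Since $\sigma\beta^{\rho^\star}=\kappa$, we have $i+3\le\rho^\star-A$ once $w_0$ is small enough.

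Let $S$ be the current set of vertices of level at most $i$, so that $B=\operatorname{cut}(S)$. By (7), $|S|\le wn$ throughout. At the start of Phase 3, $B\le wN$, and Lemma 6 gives $|S|\ge cwn$.

Every bichromatic edge has labels $(i,3)$ and $(i+1,0)$, so Lemma 7(ii) applies with $J=1$. Since $K\ge3$, Lemma 7(iii) gives $\mathbb E|U|\le16w^3+o(1)$. While $B>\xi wN$, the conditional mean increment of $B$ is therefore at most

$$-2\xi^2w^2+16dw^3+o(1)\le-\xi^2w^2,$$

provided $w_0$ is small. So w.h.p. $B\le\xi wN$ within $\lceil2N/(\xi^2w)\rceil$ steps.

By that time at most $32w^2N/\xi^2+o(n)$ labels have changed. For small $w_0$ this is at most $cwn/2$. Then

$$cwn/2\le|S|\le n/2,\qquad \operatorname{cut}(S)\le\xi wN\le\varepsilon|S|.$$

Take $\alpha=cw_0/(2\beta)$. □

*Proof of (b).* We first fix constants that depend only on $d$ and $\varepsilon$. Put

$$\eta=\varepsilon/4,\qquad \alpha=\min\{\eta,1/(25\beta^2)\},\qquad r=\lceil3/(\gamma_d\alpha)\rceil .$$

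Choose $q$ with $6\beta^r/(q-2)\le\eta$, and $k_0$ with $25\beta^{r-k_0}\le\eta$. Put $J=(k_0+1)^2q^2$ and $p_0=\eta^2/(17J)$. Choose $K_0\ge3$ so that every $K\ge K_0$ satisfies

$$12\beta^{k_0}(1-p_0)^K+16\beta^{k_0}\eta^K\le\frac{\eta}{2d}. \tag{8}$$

Now fix such a $K$, choose $j$ with $1/\beta<\sigma\beta^j\le1$, and set $i=j+r$. Then $w\beta^{-k_0}\le\eta$.

*Initial colors.* By Lemma 6, after Phase 2 at least $\alpha n$ vertices lie within distance $j$ of a landmark. The schedule so far has bounded radius. Corollary 1 and (3) therefore give $\varphi_\alpha\ge\gamma_d/3$ w.h.p.

Every set of size between $\alpha n$ and $(1-\alpha)n$ then has at least $\gamma_d\alpha n/3$ outside neighbors. Expanding $r$ times shows that at most $\eta n$ vertices have color 0. By (7), each other color has at most $\eta n$ vertices throughout Phase 3.

*Progress.* By (7), at most $\eta n/4$ vertices have level at most $i-k_0$. They meet at most $\eta m/2$ edges. While $B>\eta m$, at least $\eta N/4$ bichromatic edges avoid them, and these use at most $J$ pairs of labels. Lemma 7(ii) gives $f\le(1-p_0)^K$, which is below $1/4$ by (8).

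Split the sum in Lemma 7(iii) at $k_0$. Use $f$ for $k<k_0$ and $(w\beta^{-k})^K$ for $k\ge k_0$. By (8), $\mathbb E|U|\le\eta/d$. The conditional mean increment of $B$ is thus at most $-\frac32+\eta\le-1$. Since initially $B\le m$, w.h.p. $B\le\eta m$ within $N$ steps.

*The final partition.* By then at most $\eta n+o(n)$ labels have changed, so every color class has at most $3\eta n$ vertices. The partition into colors has modularity

$$1-\frac Bm-\sum_S\frac{|S|^2}{n^2}\ge1-\eta-3\eta=1-\varepsilon .$$

The radius is $i+q=\rho^\star+O(1)$. □

*Proof of Theorem 1.* If $\rho^\star-\rho\to\infty$, apply Corollary 1. Otherwise $\rho\ge\rho^\star-A$ for some constant $A$ along a subsequence. On that subsequence, use Theorem 3(a) with $\varepsilon=\gamma_d/4$. By (3), the resulting policy violates (2) for $\Phi=\varphi_\alpha$. □
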